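# Classical Policy Search: Global Optimality from Coverage and Resets

Claude

*Autonomous unpublished manuscript*

In 2025, Krishnamurthy, Li, and Sekhari wrote of the assumptions that reinforcement learning theory places on function approximators [1]:

> *…it is an important open question to understand the extent to which these representational conditions are necessary for sample-efficient learning.*

These conditions keep Bellman's principle of optimality [2] working. When a policy class is closed under greedy improvement, later decisions can be optimized without harming earlier ones. Restarts from an exploratory distribution then suffice to find a near-optimal policy [3, 4, 5].

For an arbitrary class the principle fails, and an objective must trade states against one another. Thomas et al. [6] observed that the start-state objective, $\rho$, does so at the expense of later states. They studied objectives of the form $\sum_s d(s)v_\pi(s)$. A fixed $d$ with full support respects the classical partial ordering on policies, while the on-policy $d$ gives their *classical objective*, $f$. They left open how to maximize $f$ in practice. There is a statistical obstacle for all of these objectives: gradients find only stationary points, and general methods for global maximization either simulate every policy or use a number of samples exponential in the horizon [7].

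We show that, given a resettable simulator, coverage removes this obstacle. We assume nothing about the policy class and require no class of value functions, model class, or latent structure. The number of samples is quasi-polynomial, and is polynomial when the coverability from each state is bounded by a constant. It depends on the logarithm of the number of states, and we prove that this dependence is unavoidable.

Consider a Markov decision process (MDP) with horizon $h\ge2$, finite action set $\mathcal A$, transition function $p$, rewards in $[0,1]$, discount $\gamma\in[0,1]$, and initial distribution $d_0$. Time is part of the state, so the finite state set $\mathcal S$ splits into layers $\mathcal S_0,\dots,\mathcal S_{h-1}$. Let $\Pi$ be any finite class of possibly stochastic policies. For a parameterized policy, $\log|\Pi|$ is at most the number of bits in the parameters. (We write $\log$ for base two.) For a distribution $d$ on $\mathcal S$, let
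$$J_d(\pi)=\sum_{s}d(s)v_\pi(s).$$
This includes $\rho$, where $d=d_0$, and the order-preserving objectives. It also includes $f$, because
$$f(\pi)=\frac1h\sum_{t=0}^{h-1}\mathbf E[v_\pi(S_t)\mid\pi]=\mathbf E\Big[\sum_{t=0}^{h-1}\frac{1+\gamma+\dots+\gamma^t}{h}R_t\,\Big|\,\pi\Big]$$
is an undiscounted start-state objective with rescaled rewards in $[0,1]$.

The agent has *hybrid resets* [1]. A *query* does one of two things. It draws a state from $d$ or from one of the reset distributions $\mu_t$ on $\mathcal S_t$, or it takes an action in a previously seen state and returns the reward and next state.

Let $P_\pi(s,y)$ be the probability that $\pi$ visits $y$ when started at $s$, and let $d^\pi(y)=\sum_s d(s)P_\pi(s,y)$. Fix $C\ge1$. We say that $\pi$ is *covered* if $d^\pi(y)\le C\mu_t(y)$ for all $t$ and $y\in\mathcal S_t$. The *coverability* [8] from $d$ is
$$\max_t\sum_{y\in\mathcal S_t}\max_\pi d^\pi(y),$$
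where $\pi$ ranges over all policies. The coverability from a state is that of the point mass at the state.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$ and $\mathcal L=\log^2|\mathcal S|\cdot\log(|\Pi|\log|\mathcal S|/\delta)$. In each case below there is an algorithm that, with probability at least $1-\delta$, returns $\hat\pi\in\Pi$ satisfying*
$$J_d(\hat\pi)\ge J_d(\pi)-\epsilon\quad\text{for every covered }\pi\in\Pi.$$

*(i) If the coverability from $d$ is at most $C$, it uses $(C|\mathcal A|h/\epsilon)^{O(\log h)}\,\mathcal L$ queries.*

*(ii) If the coverability from every state is at most a known $\kappa$, it uses $h^{O(\log 2\kappa)}(C|\mathcal A|/\epsilon)^{O(1)}\,\mathcal L$ queries.*

The standard assumption of *all-policy concentrability* says that every policy is covered. It implies the hypothesis of (i), so under that assumption alone $\hat\pi$ is within $\epsilon$ of the global maximum over $\Pi$. For an example of (ii), take a controlled component with $\kappa$ values together with an arbitrary uncontrolled Markov process, which may affect both the controlled dynamics and the rewards.

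Theorem 1 also gives a form of Bellman's principle in which late states are not discounted.

**Corollary.** *Suppose that $\mu_0=d_0$, and that every policy started from $\mu_t$ has state distribution at most $C\mu_{t'}$ at each time $t'\ge t$. Within the query bound of Theorem 1(i), one can find $\hat\pi\in\Pi$ that has the following property with probability at least $1-\delta$. If $\pi\in\Pi$ is at least as good as $\hat\pi$ in every state, then*
$$\mathbf E\big[v_\pi(S_t)-v_{\hat\pi}(S_t)\big]\le\epsilon$$
*for every $t$, whichever policy makes the first $t$ decisions. In particular, this holds for any optimal policy that $\Pi$ contains.*

The closest earlier result is that of Krishnamurthy et al. [1]. They give a polynomial bound with hybrid resets for Block MDPs, which have few latent states, under *pushforward* concentrability, $p(s,a,\cdot)\le C\mu_{t+1}$. This condition forces the environment to forget almost all of its state at every step. Their result leaves open both general MDPs and ordinary concentrability. They also prove exponential lower bounds when either kind of reset is removed. Li [9] shows that, without revisiting states, $2^{\Omega(h)}$ episodes are needed even when all-policy concentrability holds with $C=4$, $\log|\mathcal S|=O(h)$, and $\Pi$ has $2^h$ members, one of them optimal. (These lower bounds concern deterministic algorithms that return a member of $\Pi$.) Other guarantees with a simulator require a class containing the relevant value function [10], or a combinatorial restriction on $\Pi$ [11].

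The bound in [1] does not depend on $|\mathcal S|$. Our second theorem shows that no subexponential bound of that kind exists for general MDPs. It also shows that covering only the policies in $\Pi$ is not enough.

**Theorem 2.** *Let $|\mathcal A|=2$, $\gamma=1$, and $d=d_0$. Consider algorithms with hybrid resets that, with probability at least $3/4$, return a policy whose value is at least $\max_{\pi\in\Pi}\rho(\pi)-1/8$. The returned policy need not belong to $\Pi$.*

*(i) For all large $N$, there are a class of $N$ policies and a family of MDPs on which such algorithms need $N/(200\ln N)$ queries. These MDPs have $h=O(\log N)$ and $\log|\mathcal S|\le4N$, satisfy all-policy concentrability with $C=4$, and have coverability at most $4$ from every state.*

*(ii) For all large $h$, there are a class of $2^{h-1}$ policies and a family of MDPs on which such algorithms need $2^{(h-1)/2}/5$ queries. These MDPs have $\log|\mathcal S|=O(h)$, and every policy in $\Pi$ is covered with $C=2$.*

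By (i), the power of $\log|\mathcal S|$ in Theorem 1 cannot be reduced below one.

The proofs are in the supplementary material. The main step concerns the value of a fixed state as a function of the *policy*. We show that in a coverable MDP this function is approximated by a short arithmetic formula in the policy's action probabilities. The construction is a randomized version of Savitch's midpoint recursion [12]. It plays the role of the small policy emulators of [1], and predicting returns from a policy's actions at probe states was studied empirically in [13].

Because the formulas are short, exponential weights [14] can predict the values of a sequence of policies from one rollout of each, with few large errors. We then use Bellman residuals to find a policy on which the predictor errs, without running that policy. This resembles learning from counterexamples with a mistake bound [15], and the use of test policies in [1].

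Our results concern samples only. The algorithm enumerates policies and formulas, so it is not the practical method that Thomas et al. asked for. Several questions remain: **1)** Can the bound be made polynomial in the coverability and the horizon jointly? **2)** Is the correct power of $\log|\mathcal S|$ one, two, or in between? **3)** Can the enumeration be replaced by a small number of calls to regression and policy optimization oracles? **4)** Our algorithm revisits only reset states and their immediate successors. Is it enough to revisit the reset states?

---

[1] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025. arXiv:2504.05405.

[2] R. Bellman. The theory of dynamic programming. *Bulletin of the AMS*, 1954.

[3] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

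[4] J. A. Bagnell, S. Kakade, J. Schneider, and A. Y. Ng. Policy search by dynamic programming. *NIPS*, 2003.

[5] A. Agarwal, S. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[6] P. S. Thomas, S. M. Jordan, Y. Chandak, C. Nota, and J. Kostas. Classical policy gradient: Preserving Bellman's principle of optimality. arXiv:1906.03063, 2019.

[7] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[8] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[9] G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

[10] Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

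[11] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

[12] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 1970.

[13] J. Harb, T. Schaul, D. Precup, and P.-L. Bacon. Policy evaluation networks. arXiv:2002.11833, 2020.

[14] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[16] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

[17] W. van Dam, S. Hallgren, and L. Ip. Quantum algorithms for some hidden shift problems. *SIAM Journal on Computing*, 2006.

---

# Supplementary Material

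We prove Theorem 1 in steps **(a)**–**(e)**, the corollary in **(f)**, and Theorem 2 in **(g)** and **(h)**. All functions of the state are zero at the terminal state. Write $J=J_d$ and set
$$\tau=\frac{\epsilon}{11C},\qquad \xi=\frac{\tau^2}{h^3(|\mathcal A|+2)}.$$
In case (i) of Theorem 1, set $\kappa=2h^2C/\xi$. In case (ii), $\kappa\ge1$ is given. In both cases let
$$\Lambda=\kappa(9\kappa)^{\lceil\log h\rceil},\quad b=\lceil\log|\mathcal S|\rceil+|\mathcal A|+2,\quad n=\Big\lceil\frac{8h}{\xi^2}\Big\rceil,\quad K=\Big\lceil\frac{16h^3nb\Lambda}{\xi^2}\Big\rceil,\quad m=\Big\lceil\frac{h^2}{\xi^2}\Big\rceil.$$

**(a) States with large coverability are rarely reached.** Call a function $\phi\ge0$ *excessive* if $\phi(s)\ge\sum_{s'}p(s,a,s')\phi(s')$ for all $s$ and $a$. Let $U(s,y)=\max_\pi P_\pi(s,y)$. Reaching a fixed $y$ is a finite-horizon control problem. By the principle of optimality, one policy attains $U(s,y)$ for all $s$ at once, and $U(\cdot,y)$ is excessive. Hence $c(s)=\sum_yU(s,y)$ is excessive, and in case (i),
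$$\sum_sd(s)c(s)=\sum_y\max_\pi d^\pi(y)\le hC.$$

Call $s$ *light* if $\sum_{y\in\mathcal S_t}U(s,y)\le\kappa$ for all $t$, and *heavy* otherwise. Let $\beta(s)$ be the largest probability with which a policy started at $s$ visits a heavy state. Then $\beta=1$ on heavy states and $\beta(s)=\max_a\sum_{s'}p(s,a,s')\beta(s')$ on light states. So $\beta$ is excessive, and backward induction gives $\beta\le c/\kappa$. In case (ii), $\beta=0$.

Define the excessive function $e(s)=h\beta(s)+\xi/2$. In both cases, for every policy $\pi$ and time $t$,
$$\sum_{s\in\mathcal S_t}d^\pi(s)e(s)\le\sum_sd(s)e(s)\le\xi. \tag{1}$$

**(b) Values have short formulas.** A *formula* is a function of the policy, of one of two kinds:

- A *leaf* is $\pi\mapsto\sum_{a\in B}\pi(x,a)$ for some $x\in\mathcal S$ and $B\subseteq\mathcal A$. Its size is one.
- A *sum* is $\frac14\sum_{i=1}^jY_iY_i'$, where $j\ge0$ and the $Y_i,Y_i'$ are formulas. Its size is one plus their total size.

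In the *stopped process*, the episode ends with no further reward as soon as a heavy state is reached.

**Lemma 1.** *For each $s\in\mathcal S_t$ and $t\le T<h$, there is a random formula $Y$ of expected size at most $\Lambda$ with the following property. For every policy $\pi$, $Y(\pi)$ has variance at most one, and its mean is the expected reward at time $T$ when $\pi$ is run from $s$ in the stopped process.*

*Proof.* If $s$ is heavy, take the empty sum. Otherwise, let the *nodes* be the light states in layers $t,\dots,T$, together with a single node $\star$ in layer $T+1$. For $x\in\mathcal S_T$, let $p(x,a,\star)$ be the expected reward of $(x,a)$. Put $U(x,\star)=1$ for every state $x$.

Let $P'_\pi(x,z)$ be the probability of going from $x$ to $z$ through nodes only. Then $P'_\pi\le U$, and the desired mean is $P'_\pi(s,\star)$. When $U(x,z)>0$, put
$$\psi_\pi(x,z)=P'_\pi(x,z)/U(x,z)\in[0,1].$$
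For such pairs, with $z$ later than $x$, we construct a random formula $Y_{xz}$ that satisfies, for every $\pi$,
$$\mathbf E[Y_{xz}(\pi)]=\psi_\pi(x,z),\qquad \operatorname{Var}(Y_{xz}(\pi))\le\psi_\pi(x,z). \tag{2}$$
Note that (2) implies $\mathbf E[Y_{xz}(\pi)^2]\le2\psi_\pi(x,z)$.

If $z$ is one step after $x$, take the leaf at $x$ whose set $B$ contains each $a$ independently with probability $p(x,a,z)/U(x,z)$. This leaf has the right mean and takes values in $[0,1]$, so (2) holds.

Otherwise, consider the layer halfway between $x$ and $z$, rounding down. For each node $y$ in it, draw an independent Poisson variable $N_y$ with mean
$$\lambda_y=4\,U(x,y)U(y,z)/U(x,z).$$
Sums over $y$ below include only those with $\lambda_y>0$. Using independent copies of the shorter formulas, set
$$Y_{xz}=\frac14\sum_y\sum_{i=1}^{N_y}Y_{xy}^{(i)}Y_{yz}^{(i)}.$$
Since $P'_\pi(x,z)=\sum_yP'_\pi(x,y)P'_\pi(y,z)$,
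$$\mathbf E[Y_{xz}(\pi)]=\frac14\sum_y\lambda_y\psi_\pi(x,y)\psi_\pi(y,z)=\psi_\pi(x,z).$$
A sum of Poisson$(\lambda)$ many independent copies of $X$ has variance $\lambda\mathbf E[X^2]$. Therefore
$$\operatorname{Var}(Y_{xz}(\pi))\le\frac1{16}\sum_y\lambda_y\cdot2\psi_\pi(x,y)\cdot2\psi_\pi(y,z)=\psi_\pi(x,z),$$
which proves (2).

Let $L(x,z)$ be the expected size of $Y_{xz}$. In the recursive case,
$$U(x,z)L(x,z)=U(x,z)+4\sum_yU(x,y)U(y,z)\big(L(x,y)+L(y,z)\big).$$
Let $W_j$ be the maximum of $\sum_zU(x,z)L(x,z)$, where $x$ is any node and $z$ ranges over the nodes of any one layer between $1$ and $2^j$ steps later. From any node, $U$ sums to at most $\kappa$ over a layer. So $W_0\le\kappa$, and summing the last display over $z$ gives $W_j\le\kappa+8\kappa W_{j-1}$. By induction, $W_j\le\kappa(9\kappa)^j$. Finally, $U(s,\star)=1$ and $\star$ is at most $h$ steps after $s$, so $Y=Y_{s\star}$ has the required properties. ∎

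**(c) Values can be predicted with few errors.** A *hypothesis* for layer $t$ is a list of formulas $(Y_{T,i})$, indexed by $t\le T<h$ and $1\le i\le n$. It defines the function
$$g(\pi)=\min\Big\{h-t,\ \frac1n\sum_{i=1}^n\sum_{T=t}^{h-1}\gamma^{T-t}Y_{T,i}(\pi)\Big\}.$$

Encode a leaf by a type bit followed by $x$ and $B$. Encode a sum by a type bit, then a continuation bit and two subformulas for each product, then a stop bit. Charging each continuation bit to the subformula after it shows that this prefix-free code uses at most $b$ bits per unit of size. Let $|g|$ be the total code length of a hypothesis. By Kraft's inequality, $\sum_g2^{-|g|}\le1$.

Fix $s\in\mathcal S_t$, and draw the formulas independently from Lemma 1. Stopping changes $v_\pi(s)$ by at most $h\beta(s)$, and truncating at $h-t$ cannot increase the error. So this random hypothesis satisfies
$$\mathbf E|g|\le nhb\Lambda,\qquad \mathbf E\big[(g(\pi)-v_\pi(s))^2\big]\le h^2\beta(s)^2+h/n\quad\text{for every }\pi. \tag{3}$$

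Given policies $\pi_1,\dots,\pi_{k-1}$, a *call* at $s$ runs each of them once from $s$ and records the discounted returns $G_1,\dots,G_{k-1}$. For every $j\le k$ and $\pi\in\Pi$, it outputs
$$\hat v_j(s,\pi)=\frac{\sum_gw_j(g)g(\pi)}{\sum_gw_j(g)},\qquad w_j(g)=2^{-|g|}\exp\Big(-\frac1{2h^2}\sum_{i<j}(g(\pi_i)-G_i)^2\Big).$$
The sums run over all hypotheses for layer $t$, so a call needs no knowledge of the MDP.

**Lemma 2.** *For every state $s$ and every fixed sequence $\pi_1,\dots,\pi_K$,*
$$\frac1K\sum_{j=1}^K\mathbf E\big|\hat v_j(s,\pi_j)-v_{\pi_j}(s)\big|\le e(s).$$

*Proof.* The map $x\mapsto\exp(-(x-G)^2/(2h^2))$ is concave when $|x-G|\le h$. By Jensen's inequality,
$$\frac{\sum_gw_{j+1}(g)}{\sum_gw_j(g)}\le\exp\Big(-\frac{(\hat v_j(s,\pi_j)-G_j)^2}{2h^2}\Big).$$
Multiplying over $j$ and using Kraft's inequality gives, for every $g$,
$$\sum_{j=1}^K(\hat v_j(s,\pi_j)-G_j)^2\le\sum_{j=1}^K(g(\pi_j)-G_j)^2+2h^2|g|.$$
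The return $G_j$ has mean $v_{\pi_j}(s)$ and is independent of $\hat v_j$. When we take expectations, its variance appears on both sides and cancels. Averaging over the random hypothesis in (3) then gives
$$\frac1K\sum_{j=1}^K\mathbf E\big[(\hat v_j(s,\pi_j)-v_{\pi_j}(s))^2\big]\le h^2\beta(s)^2+\frac hn+\frac{2h^3nb\Lambda}{K}\le h^2\beta(s)^2+\frac{\xi^2}4\le e(s)^2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**(d) Bellman residuals expose prediction errors.** Given $\pi_1,\dots,\pi_{k-1}$, an *audit* at $s$ draws $m$ transitions $(R_{a,i},S_{a,i})$ for each action $a$. It then makes independent calls at $s$ and at every nonterminal $S_{a,i}$. For $j\le k$ and $\pi\in\Pi$, it computes
$$D_j(\pi)=\Big|\hat v_j(s,\pi)-\sum_a\pi(s,a)\frac1m\sum_{i=1}^m\big(R_{a,i}+\gamma\hat v_j(S_{a,i},\pi)\big)\Big|\in[0,h].$$

The reset distributions may include states whose values cannot be predicted. We therefore *discard* the audit if $\sum_{j<k}D_j(\pi_j)>\tau K/h$. Let $Z_k(\pi)=0$ if the audit is discarded, and $Z_k(\pi)=D_k(\pi)$ otherwise. Define
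$$\Delta_k(\pi)=\sum_{t=0}^{h-1}\mathbf E_{s\sim\mu_t}[Z_k(\pi)],\qquad J_k(\pi)=\mathbf E_{s\sim d}[\hat v_k(s,\pi)].$$
These expectations include the randomness of the audit or call. So $\Delta_k$ and $J_k$ are determined by $\pi_1,\dots,\pi_{k-1}$.

**Lemma 3.** *For every sequence $\pi_1,\dots,\pi_K$ in $\Pi$,*
$$\sum_{k=1}^K\Big(\Delta_k(\pi_k)+|J_k(\pi_k)-J(\pi_k)|\Big)\le2\tau K, \tag{4}$$
*and for every $k\le K$ and every covered $\pi\in\Pi$,*
$$|J_k(\pi)-J(\pi)|\le C\Delta_k(\pi)+\tau. \tag{5}$$

*Proof.* Run a single audit with the whole sequence. The quantities $D_1,\dots,D_k$ and $Z_k$ use only the rollouts of $\pi_1,\dots,\pi_{k-1}$. They therefore have the same law as in the definition above.

Let $k'\le K$ be the last index at which the audit is not discarded. Then
$$\sum_{k=1}^KZ_k(\pi_k)=\sum_{j<k'}D_j(\pi_j)+D_{k'}(\pi_{k'})\le\tau K/h+h.$$
Taking expectations and summing over layers gives $\sum_k\Delta_k(\pi_k)\le\tau K+h^2$. Lemma 2 and (1) give $\sum_k|J_k(\pi_k)-J(\pi_k)|\le\xi K$. Since $\xi\le\tau/2$ and $h^2\le\tau K/2$, (4) follows.

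For (5), we first bound the probability of discarding at $s$. By the Bellman equation for $v_{\pi_j}$, the quantity $D_j(\pi_j)$ is at most the sum of three terms:

- the prediction error $|\hat v_j(s,\pi_j)-v_{\pi_j}(s)|$;
- the successor errors $\sum_a\frac1m\sum_i|\hat v_j(S_{a,i},\pi_j)-v_{\pi_j}(S_{a,i})|$;
- the sampling error in the empirical backup of $v_{\pi_j}$, whose mean is at most $h/\sqrt m\le\xi$.

Apply Lemma 2 at $s$ and at its successors, and use that $e$ is excessive. This gives
$$\mathbf E\sum_{j=1}^KD_j(\pi_j)\le K\big((|\mathcal A|+1)e(s)+\xi\big).$$
By Markov's inequality and (1), for every policy $\pi$ and every $k$,
$$\sum_sd^\pi(s)\Pr(\text{the audit at $s$ is discarded at index }k)\le\frac{h^2(|\mathcal A|+2)\xi}{\tau}=\frac\tau h. \tag{6}$$

Now fix $k$ and a covered $\pi\in\Pi$. Let $\bar v(s)=\mathbf E[\hat v_k(s,\pi)]$, and let
$$\eta(s)=\bar v(s)-\mathbf E[R_t+\gamma\bar v(S_{t+1})\mid S_t=s,\pi]$$
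be its Bellman residual. By Jensen's inequality, an audit at $s$ satisfies
$$|\eta(s)|\le\mathbf E[D_k(\pi)]\le\mathbf E[Z_k(\pi)]+h\Pr(\text{discarded}).$$
Telescoping along a trajectory of $\pi$ gives $|J_k(\pi)-J(\pi)|\le\sum_sd^\pi(s)|\eta(s)|$. Because $\pi$ is covered, the terms involving $Z_k$ total at most $C\Delta_k(\pi)$. By (6), the others total at most $\tau$. ∎

**(e) The algorithm.** Let $M=\lceil h^4\ln(6K|\Pi|/\delta)/(2\tau^2)\rceil$. For $k=1,\dots,K$, do the following with fresh samples.

1. Run $M$ independent audits from each $\mu_t$ and $M$ independent calls from $d$. Form the empirical estimates $\hat\Delta_k(\pi)$ and $\hat J_k(\pi)$ for all $\pi\in\Pi$. The same samples serve every $\pi$.
2. If some $\pi\in\Pi$ has $\hat\Delta_k(\pi)>3\tau$, let $\pi_k$ be such a policy and begin the next round.
3. Otherwise, let $\pi_k$ maximize $\hat J_k$, and estimate $J(\pi_k)$ from $M$ episodes. If this estimate is at least $\hat J_k(\pi_k)-4\tau$, return $\pi_k$.

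If no round returns, output any policy in $\Pi$.

Each round forms at most $3|\Pi|$ estimates. Given the past, each is an average of $M$ independent variables in $[0,h^2]$. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates in all rounds are within $\tau$ of their targets. Assume that this happens.

Lemma 3 holds for every sequence, so it holds for the sequence that the algorithm chooses, extended arbitrarily to length $K$. A round that does not return has $\Delta_k(\pi_k)>2\tau$ or $J_k(\pi_k)-J(\pi_k)>2\tau$. By (4), some round $k$ therefore returns. In that round $\Delta_k\le4\tau$ throughout $\Pi$. By (5), every covered $\pi\in\Pi$ satisfies
$$J(\pi)\le\hat J_k(\pi)+(4C+2)\tau\le\hat J_k(\pi_k)+(4C+2)\tau\le J(\pi_k)+(4C+7)\tau\le J(\pi_k)+\epsilon.$$

A call uses at most $Kh$ queries, and an audit uses $O(m|\mathcal A|Kh)$. The total is
$$O\big(K^2Mmh^2|\mathcal A|\big)\le\Lambda^{O(1)}(C|\mathcal A|h/\epsilon)^{O(1)}\mathcal L.$$
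In case (i), $\Lambda=(C|\mathcal A|h/\epsilon)^{O(\log h)}$. In case (ii), $\Lambda=h^{O(\log2\kappa)}$. This proves Theorem 1. ∎

**(f) The corollary.** Take $d=\frac1h\sum_t\mu_t$. By assumption every policy is covered, so the coverability from $d$ is at most $C$. Apply Theorem 1(i) with accuracy $\epsilon/(Ch)$. Whichever policy makes the first decisions, the law of $S_t$ is at most $C\mu_t\le Ch\,d$. If $v_\pi\ge v_{\hat\pi}$ everywhere, it follows that
$$\mathbf E[v_\pi(S_t)-v_{\hat\pi}(S_t)]\le Ch\big(J_d(\pi)-J_d(\hat\pi)\big)\le\epsilon.\qquad∎$$

**(g) The logarithm of the number of states is needed.** In both lower bounds, we follow the algorithm with one test episode of its output policy. Let $R$ be the return of this episode. If the algorithm makes at most $q$ queries, the whole experiment makes at most $Q=q+h+1$. Each instance has a policy of value one in $\Pi$, so a successful algorithm has
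$$\mathbf E[R]\ge\frac34\cdot\frac78=\frac12+\frac5{32}. \tag{7}$$

Let $\ell=\lceil\log_{4/3}N\rceil$, $h=2\ell+1$, and $\mathcal A=\{0,1\}$. A *configuration* is $(z,w,x)$, where $z\in\{0,1\}$ and $w,x\in\{0,1\}^N$. Every transition draws a fresh uniform $x'$. Action $a$ has the following effect.

- At an even time before $2\ell$, $z'=z$. For each $j$, $w'_j=w_j\oplus x'_j$ if $x_j=a$, and otherwise $w'_j$ is a fresh uniform bit.
- At an odd time, $z'=z\oplus a$ and $w'=w$.
- At time $2\ell$, the reward is $z\oplus a$. All earlier rewards are zero.

The *display* is $x$ before time $2\ell$, and $w$ at time $2\ell$. Policy $\pi_i$ plays bit $i$ of the display, and $\Pi=\{\pi_1,\dots,\pi_N\}$.

We hide the other $N+1$ bits with a random encoding, as in [16, 1]. Whenever a configuration is generated, append a fresh uniform $u\in\{0,1\}^N$ to these bits, and apply a fixed secret permutation $\varphi$ of $\{0,1\}^{2N+1}$. Call the result the *name*. A state consists of the time, the display, and the name. It determines the configuration, so each $\varphi$ defines an MDP, with $|\mathcal S|=h2^{3N+1}$.

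Every $\mu_t$ is uniform. In instance $i$, $d_0$ is uniform conditioned on $z\oplus w_i=1$. Policy $\pi_i$ preserves $z\oplus w_i$ from one even time to the next and receives this bit as its reward. So it has value one in instance $i$.

To check coverage, start at any state at an even time and use any policy. Two steps later $(w,x,u)$ is uniform, so the state distribution is at most twice the uniform distribution. The same bound holds for $d_0$. At an even time, each fixed action maps the uniform distribution to the uniform distribution. So one step after a time at which this bound holds, the state distribution is at most four times uniform. This gives all-policy concentrability with $C=4$. It also bounds $\sum_{y\in\mathcal S_t}U(s,y)$ by $4$ for layers three or more steps after any state $s$. For nearer layers the same bound holds because there are at most four action sequences.

Now draw $i$ and $\varphi$ uniformly, and reveal $\varphi$ only as it is needed. Until a value of $u$ repeats, the names are drawn without replacement, independently of the configurations. At a cost of $Q^22^{-N}$ in probability, we may assume that names are always drawn in this way.

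Compare instance $i$ with the *null* experiment, in which $d_0$ is uniform. In the null experiment, the initial $z$ of the test episode is independent of everything seen before its reward. So $\mathbf E[R]=1/2$ there.

The generated states form a forest, whose roots are the draws from $d_0$ and the $\mu_t$. Call a state *$i$-linked* if its root was drawn from $d_0$ and every action taken at an even time on the path to it equaled the bit $x_i$ displayed at that time. Couple the two experiments as follows. Whenever a null draw from $d_0$ has $z\oplus w_i=0$, flip $w_i$ at all $i$-linked states of its tree. This gives the initial distribution and transitions of instance $i$, because $w_i$ is redrawn at exactly the step where a link is broken. The observations agree until an $i$-linked state is generated at time $2\ell$.

It remains to bound the probability of that event in the null experiment. Let $I$ be the set of indices to which a given state is linked. When a state is generated at an even time before $2\ell$, its display is uniform given $I$ and the past. Suppose that $|I|\ge16\ln N$. By Hoeffding's inequality, except with probability $2e^{-|I|/8}\le2/N^2$, each action keeps at most $3|I|/4$ of these indices linked.

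Since $(3/4)^\ell N\le1$, it follows that, except with probability $2Q/N^2$, every state generated at time $2\ell$ is linked to at most $16\ln N$ indices. The null experiment is independent of $i$. So, averaging over the instances,
$$\mathbf E[R]\le\frac12+\frac{16Q\ln N}{N}+\frac{2Q}{N^2}+\frac{Q^2}{2^N}.$$
If $q<N/(200\ln N)$ and $N$ is large, this contradicts (7). This proves Theorem 2(i). ∎

**(h) Covering only the class is not enough.** We use a hidden shift problem, of the kind studied in [17]. Let $\ell=h-1$. A state consists of the time and $(x,y,z)$, where $x,y\in\{0,1\}^\ell$ and $z\in\{0,1\}$. At time $t<\ell$, the action is added modulo two to bit $t$ of $y$, and nothing else changes. The only reward comes at time $\ell$. It is one if $z=\chi(x,y)$ and zero otherwise, where $\chi$ is a secret Boolean function.

Under $d_0$, the pair $(x,y)$ is uniform and $z=\chi(x,y\oplus\omega)$, for a secret $\omega\in\{0,1\}^\ell$. Let every $\mu_t$ be uniform, and let $\Pi$ consist of the $2^\ell$ fixed action sequences whose last action is zero. Each of these maps one layer bijectively to the next, and $d_0\le2\mu_0$, so each is covered with $C=2$. The sequence that plays $\omega$ has value one.

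Draw $\chi$ and $\omega$ uniformly, and reveal $\chi$ only as it is needed. In the null experiment, each draw from $d_0$ instead receives a fresh uniform $z$. The two experiments can be coupled to agree until the point $(x,y\oplus\omega)$ of some draw from $d_0$ equals that of another such draw, or equals a point at which a reward is requested. The null experiment is independent of $\omega$, so this has probability at most $Q^24^{-\ell}+Q^22^{-\ell}$.

In the null experiment, the test episode has a previously unseen $x$, except with probability $Q2^{-\ell}$. When it does, its reward is a fair coin. Therefore
$$\mathbf E[R]\le\frac12+3Q^22^{-\ell}.$$
If $q<2^{\ell/2}/5$ and $h$ is large, this contradicts (7). This proves Theorem 2(ii). ∎
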